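# Recovery of the Simplest Solution: A Proof by Deleting One Column

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a $d \times n$ matrix of zeros and ones with $d<n$, and suppose that a real vector $x$ is estimated from $y=Ax$ by taking the solution of least Kolmogorov complexity. Donoho, Kakavand and Mammen proved that almost every such matrix recovers all inputs of complexity at most $k$ when $d-2k\to\infty$. This paper proves their theorem in one paragraph and without lemmas. A matrix that confuses two simple inputs can be written down with two short programs in place of one of its columns, so the fraction of such matrices is at most $2^{2k-d}$. A converse shows that the factor 2 cannot be lowered in general. Finally, we apply the same description to individual matrices.

## I. INTRODUCTION

When a linear system has more unknowns than equations, its output does not identify its input, and some rule is needed for choosing among the solutions. Donoho, Kakavand and Mammen [1] proposed choosing the solution that has the shortest program. Their main result [1, Theorem 1] says that, for all but a vanishing fraction of the $d\times n$ binary matrices, this rule recovers every input of complexity at most $k$, as long as $d-2k-c_1\to\infty$. Here $c_1$ is a constant, and one matrix must serve for all of these inputs at once.

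The proof in [1] shows that the null-space of a typical matrix contains no simple non-zero vector. A shorter route, familiar from universal hashing [2], [3], estimates the probability that two fixed inputs collide and sums over all pairs. We start instead from a matrix for which recovery fails, and compress it. The two inputs that it confuses cost $2k$ bits to describe, and they make a column of $d$ bits redundant. This is an instance of the incompressibility, or encoding, method [4], [5].

Section II fixes the definitions. Section III proves the recovery theorem and a converse. Section IV relates the performance of a single matrix to its own complexity. Section V compares the proof with earlier ones and identifies what it borrows from them.

## II. PRELIMINARIES

We work in the setting of [1]. A universal Turing machine is fixed and is given the dimension $n$. Its programs are binary strings, and for each $n$ the halting programs are *prefix-free*: none is a proper initial segment of another. The *Kolmogorov complexity* $K(x)$ of $x\in\mathbb{R}^n$ is the least length of a program that prints $x$ and halts. It is infinite if there is no such program.

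A *minimum Kolmogorov complexity solution (MKCS)* for the output $y$ is a minimizer $\hat x$ of $K$ over $\{z\in\mathbb{R}^n: Az=y\}$.

*Definition 1:* A matrix $A$ *fails at level $k$* if there are $x\neq z$ in $\mathbb{R}^n$ with

$$Ax=Az \quad\text{and}\quad K(z)\le K(x)\le k. \tag{1}$$

Otherwise $A$ *succeeds at level $k$*.

In words, success means that every input $x$ of complexity at most $k$ is strictly simpler than all other solutions with the same output. Hence $\hat x=x$, whatever rule is used to break ties.

Theorem 1 needs only these definitions. For Theorems 2 and 3, we write $K(w\mid s)$ for the complexity of a finite object $w$ when the machine is given $s$, so that $K(x)=K(x\mid n)$. These two theorems use the invariance theorem [4] in the following form. Suppose that a partial computable decoder has a prefix-free domain for each $s$, and that it produces $w$ from $s$ and a string of $\ell$ bits. Then $K(w\mid s)\le \ell+c$, where $c$ depends only on the decoder.

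The columns of $A$ are denoted $a_1,\ldots,a_n$. Throughout, $1\le d<n$, logarithms are to base 2, and the constants $c_i$ depend only on the machine.

## III. RECOVERY FOR BINARY MATRICES

The following is the main theorem of [1], with an explicit bound that holds for every $d$ and $n$ and involves no machine-dependent constant.

*Theorem 1:* For every integer $k\ge0$, the fraction of $A\in\{0,1\}^{d\times n}$ that fail at level $k$ is at most $2^{2k-d}$. In particular, if $d-2k\to\infty$, then for a fraction of the matrices tending to 1, we have $\hat x=x$ simultaneously for all $x\in\mathbb{R}^n$ with $K(x)\le k$.

*Proof:* Given a failing matrix $A$, choose $x\ne z$ satisfying (1), and let $j$ be the first coordinate in which they differ. Write down shortest programs for $x$ and $z$, each padded with zeros to $k$ bits, followed by the columns of $A$ in order, omitting $a_j$. This string determines $A$. Indeed, each of the two $k$-bit blocks begins with exactly one halting program, so the string gives $x$, $z$ and hence $j$, and then $Ax=Az$ gives the omitted column:

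$$a_j=\sum_{i\ne j}\frac{z_i-x_i}{x_j-z_j}\,a_i .$$

The string has $dn-d+2k$ bits, so at most $2^{dn-d+2k}$ of the $2^{dn}$ matrices fail. ∎

The entries being binary matters only in the final count. If the columns range over any finite non-empty set $C\subset\mathbb{R}^d$, there are at most $2^{2k}|C|^{n-1}$ descriptions, and the failing fraction is at most $2^{2k}/|C|$. For example, among binary matrices with exactly $w$ ones in each column, it is at most $2^{2k}/\binom{d}{w}$.

### A. Converse

One may wonder whether so direct a description is wasteful. The next theorem shows that the condition $d-2k\to\infty$ cannot be weakened in a statement that covers all $d$ and $n$.

*Theorem 2:* There are constants $c_2,c_3$ such that, for $k=\lceil\log n\rceil+c_2$, the fraction of $A\in\{0,1\}^{d\times n}$ that succeed at level $k$ is at most $\exp(-2^{2k-d-c_3})$.

*Proof:* Given $n$, a standard basis vector $e_i$ is specified by a string of exactly $\lceil\log n\rceil$ bits. Hence $K(e_i)\le k$ for all $i$ if $c_2$ is a large enough integer. Since $Ae_i=a_i$, a matrix that succeeds at level $k$ has distinct columns. If $n>2^d$, there is no such matrix. Otherwise, as in the birthday problem, the fraction of matrices with distinct columns is

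$$\prod_{i=0}^{n-1}\left(1-i2^{-d}\right)\le\exp\left(-\binom n2 2^{-d}\right).$$

Finally, $n\ge2$ and $n>2^{k-c_2-1}$ give $\binom n2\ge n^2/4>2^{2k-2c_2-4}$. We may therefore take $c_3=2c_2+4$. ∎

At this level $k$, the passage from failure to success thus occurs at $d=2k+O(1)$. The example has $d$ close to $2\log n$, and it leaves room for better bounds when $d$ is much larger than $\log n$.

## IV. RECOVERY FOR INDIVIDUAL MATRICES

On the evidence of matrices built from Walsh functions, it is suggested in [1, Section IV] that a matrix with a short description cannot recover all inputs of complexity proportional to $d$. We confirm this below. In the other direction, the description in Theorem 1 shows that every nearly incompressible matrix does recover such inputs.

Let $K^*(A)$ be the largest level at which $A$ succeeds. Let

$$\delta(A)=dn-K(A\mid d,n)$$

be the number of bits by which $A$ can be compressed.

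*Theorem 3:* There are constants $c_4,c_5$ such that every $A\in\{0,1\}^{d\times n}$ satisfies

$$\frac{d-\delta(A)}{2}-c_4\;\le\;K^*(A)\;\le\;K(A\mid n)+c_5 .$$

*Proof:* Since $d<n$, Gaussian elimination followed by clearing denominators computes from $A$ a non-zero integer vector $v$ with $Av=0$. Its positive and negative parts $v^+$ and $v^-$ are distinct and satisfy $Av^+=Av^-$. Both are computable from $A$, so both have complexity at most $K(A\mid n)+c_5$. Hence $A$ fails at that level and at all higher ones, which proves the upper bound.

For the lower bound, put $k=K^*(A)+1$, so that $A$ fails at level $k$. Describe $A$ as in the proof of Theorem 1, but leave out the padding. Given $d$ and $n$, the strings that consist of two halting programs followed by $d(n-1)$ bits form a prefix-free set. A decoder finds each program in turn by running all prefixes of the unread part of the string in parallel, and it restores the omitted column by rational arithmetic. Therefore

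$$K(A\mid d,n)\le 2k+d(n-1)+O(1).$$

Rearranging gives the lower bound. ∎

In particular, if a fixed algorithm produces $A$ from $d$ and $n$, then $K(A\mid n)\le 2\log d+O(1)$. Such a matrix already fails at a level that is logarithmic in $d$.

## V. DISCUSSION AND CONCLUSION

The proof of Theorem 1 in [1] has three parts. The inequality $K(x-z)\le K(x)+K(z)+O(1)$ reduces recovery to a property of the null-space. An induction on $n$, with cases, shows that a non-zero vector is orthogonal to at most half of the binary rows. A union bound over the simple vectors then finishes the argument. Jalali and Maleki [6], who treat approximate recovery with Gaussian matrices, keep the same reduction and add concentration inequalities.

The closest earlier argument, and the shortest we know of, is the one from universal hashing, which goes back to Carter and Wegman [2]. Roughgarden [3, Section 3.2.2] presents it for sparse binary inputs and random binary matrices. Bauwens and Zimand [7, Lemma 2.2] give the version for one fixed input, with arithmetic modulo 2, in the setting of Kolmogorov complexity. To obtain Theorem 1 in this way, one counts the simple inputs, bounds the probability that a row fails to separate a fixed pair, multiplies over the independent rows, and sums over the pairs.

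The proof in Section III replaces these estimates by a single injection, which is checked by solving one linear equation. It never looks at rows, and it uses no probability estimate and no inequality between complexities. It does not even use the fact that the machine is universal or computable.

The ingredients of that proof are known. The observation that a collision determines one column from the others underlies a standard classroom proof that random matrices form a universal hash family [8]. Padding a prefix-free code, and bounding a set by describing its members, are standard devices of the encoding method [4, Chapter 6], [5, Section 2.1]. Moreover, grouping our strings by their first $2k$ bits gives back the sum over pairs, so we claim no new counting principle. The simplification is large relative to [1], and modest relative to the hashing argument, which is already short. It comes from using the two programs supplied by the definition of failure directly as the code for the matrix. We have not seen the theorem of [1] proved in this way before.

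The resulting proof also explains the two terms in $d-2k$: a failure saves one column and costs two programs. Theorem 2 shows that this balance can be exact up to an additive constant, and Theorem 3 shows that the same accounting applies to each matrix separately.

## REFERENCES

[1] D. Donoho, H. Kakavand, and J. Mammen, "The simplest solution to an underdetermined system of linear equations," in *Proc. IEEE International Symposium on Information Theory*, 2006, pp. 1924–1928; arXiv:cs/0702105.

[2] J. L. Carter and M. N. Wegman, "Universal classes of hash functions," *Journal of Computer and System Sciences*, vol. 18, no. 2, pp. 143–154, 1979.

[3] T. Roughgarden, "Communication complexity (for algorithm designers)," arXiv:1509.06257, 2015.

[4] M. Li and P. Vitányi, *An Introduction to Kolmogorov Complexity and Its Applications*, 3rd ed. Springer, 2008.

[5] P. Morin, W. Mulzer, and T. Reddad, "Encoding arguments," arXiv:1603.08777, 2016.

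[6] S. Jalali and A. Maleki, "Minimum complexity pursuit," arXiv:1110.3561, 2011.

[7] B. Bauwens and M. Zimand, "Universal almost optimal compression and Slepian-Wolf coding in probabilistic polynomial time," arXiv:1911.04268, 2019.

[8] A. Blum, "Universal and perfect hashing," lecture notes for course 15-451, Carnegie Mellon University.
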